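# A Note on the Parameterized Approximation Exponent of Maximum k-Subset Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Maximum k-Subset Intersection problem (MSI) we are given \(m\) subsets of \(n\) elements, and we must choose \(k\) subsets with as many common elements as possible. Let \(N=m+n\). Xavier showed that, unless SAT has subexponential randomized algorithms, MSI has no polynomial time approximation within some power of \(N\). We ask how large the exponent can be made against randomized algorithms that are fixed-parameter tractable (FPT) in \(k\), and we prove a dichotomy. Either the factor \(N^{1/2+\epsilon}\) is achievable for every \(\epsilon>0\), or the factor \(N^{1-\epsilon}\) is achievable for no \(\epsilon>0\). The second case holds if and only if the randomized search version of the Parameterized Inapproximability Hypothesis is true. We also show that the factor \(N^{1-c/k}\) is achievable in randomized polynomial time, for every constant \(c\) and \(k\ge 2c\). Under the Strongish Planted Clique Hypothesis, this dependence on \(k\) is nearly optimal.

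**Key Words:** Approximation algorithms, Parameterized complexity, Subset Intersection

## 1 Introduction

An instance of Maximum k-Subset Intersection (MSI) consists of a collection \(\mathcal C=\{S_1,\dots,S_m\}\) of subsets of an \(n\)-element set \(\mathcal E\), and an integer \(k\le m\). A solution is a choice of exactly \(k\) subsets, and its value is the size of their intersection. We write \(N=m+n\). An algorithm has *factor* \(\alpha\) if it finds a solution of value at least \(\mathrm{OPT}/\alpha\). Minimum k-Union (MkU) has the same input and asks for the smallest union. There, factor \(\alpha\) means a union of size at most \(\alpha\cdot\mathrm{OPT}\).

Answering a question of Clifford and Popa [9], Xavier reduced Maximum Edge Biclique to MSI. With a theorem of Ambühl et al. [2], this gave the following result.

**Theorem 1 (Xavier [17])** *Let \(\epsilon>0\), and suppose that SAT instances of size \(\ell\) cannot be decided in randomized time \(2^{\ell^\epsilon}\). Then, for some \(\epsilon'>0\), no polynomial time algorithm for MSI has factor \(N^{\epsilon'}\).*

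The same reduction and a result of Manurangsi [15] raise the exponent to any constant below 1, assuming the Small Set Expansion Hypothesis and \(\mathrm{NP}\not\subseteq\mathrm{BPP}\). However, the reduction tries every value of \(k\), so these results leave open what happens when \(k\) is small.

Here an *FPT algorithm* is a randomized algorithm that succeeds with probability at least \(2/3\) and runs in time \(f(k)N^{O(1)}\), for a computable \(f\). Its exponent may depend on fixed constants such as \(\epsilon\). Solutions can be evaluated, so repetition increases the success probability.

Lin [13] showed that MSI is W[1]-hard to approximate within \(N^{o(1/\sqrt k)}\). Bukh et al. [5] obtained tight running time bounds under ETH, for factors that depend only on \(k\). Constant-factor FPT approximation of MkU is ruled out by the results of [6] under Gap-ETH, and by those of [16] under the Strongish Planted Clique Hypothesis. By Lemma 6 below, either hypothesis therefore rules out the factor \(N^{1-\epsilon}\) for MSI. ETH and Gap-ETH have recently been reported refuted (see [7]), and we use neither.

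We identify the assumption that is necessary and sufficient for this lower bound. A *binary CSP* has \(K\) variables with finite domains, and constraints on some pairs of variables, at most one per pair. Its parameter is \(K\). The Parameterized Inapproximability Hypothesis (PIH) of Lokshtanov et al. [14], which we take for randomized algorithms, is the following statement: for some \(\gamma>0\), no FPT algorithm distinguishes satisfiable instances from those in which every assignment satisfies less than a \(1-\gamma\) fraction of the constraints.

**Theorem 2** *The following statements about randomized FPT algorithms are equivalent.*

* *(a) For every \(\gamma>0\), some FPT algorithm, given a satisfiable binary CSP, finds an assignment that satisfies at least a \(1-\gamma\) fraction of the constraints.*
* *(b) For every \(\epsilon>0\), MSI has an FPT algorithm with factor \(N^{1/2+\epsilon}\).*
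* *(c) For some \(\epsilon>0\), MSI has an FPT algorithm with factor \(N^{1-\epsilon}\).*
* *(d) MkU has an FPT algorithm with a constant factor.*

*In particular, under PIH, MSI has no FPT algorithm with factor \(N^{1-\epsilon}\), for any \(\epsilon>0\).*

The negation of (a) is what we call the search version of PIH. It follows from PIH. We do not derive it from \(\mathrm{FPT}\ne\mathrm{W}[1]\), but Theorem 2 shows that any hypothesis ruling out a constant exponent above \(1/2\) must imply it. Also, unconditionally, an FPT algorithm with factor \(N^{0.999}\) would yield one with factor \(N^{0.501}\). The closest result of this kind that we know is the equivalence of PIH with the inapproximability of k-Median and Maximum k-Coverage [11].

Section 2 proves that (d) implies (a). Section 3 proves that (c) implies (d), and gives a lower bound in terms of \(k\) under the planted clique assumption. Section 4 proves that (a) implies (b), and gives a polynomial time algorithm that nearly matches that lower bound. That (b) implies (c) is immediate.

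## 2 Hardness Result

We reduce binary CSP to MkU. An assignment is encoded by a polynomial, and each subset records some restrictions of this polynomial, as in tests for product codes [3]. The main difficulty is that a solution may contain many conflicting subsets. We must show that such subsets overlap little.

We use the discrete Brascamp–Lieb inequality, in the following form.

**Theorem 3 (Christ et al. [8])** *Let \(\phi_1,\dots,\phi_k\) be linear maps on a finite-dimensional vector space \(W\) over any field, and let \(\theta\ge0\). Suppose that \(\dim W'\le\theta\sum_a\dim\phi_a(W')\) for every subspace \(W'\subseteq W\). Then \(|E|\le\prod_a|\phi_a(E)|^\theta\) for every finite nonempty \(E\subseteq W\).*

Let \(s=2k\), let \(\mathbb F\) be a finite field with \(2k^2<|\mathbb F|\le4k^2\), and let \(\omega\) generate \(\mathbb F^*\). For \(a\in[k]\), let \(\mathrm{ev}_a\) evaluate a univariate polynomial at the \(s\) points
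\[
\omega^{(a-1)s},\ \omega^{(a-1)s+1},\ \dots,\ \omega^{as-1}.
\]
These \(ks\) points are distinct. On a list of polynomials, \(\mathrm{ev}_a\) acts entry by entry.

The next lemma is the list recovery argument of Brakensiek et al. [4], applied to the subspace designs of Guruswami and Kopparty [10]. We prove the form that we need.

**Lemma 4** *Let \(1\le T<k/2\). Let \(E\) be a nonempty set of at most \(k\) lists, all of the same length, of polynomials of degree less than \(Ts\). Then*
\[
\sum_{a=1}^k\bigl(|E|-|\mathrm{ev}_a(E)|\bigr)\le2T|E|\ln k .
\]

**Proof.** Since \(|\mathbb F|>\binom k2\), some linear combination of the entries is injective on \(E\). It commutes with evaluation and cannot increase \(|\mathrm{ev}_a(E)|\). So we may assume that \(E\) consists of single polynomials.

Let \(W'\) be a subspace of the span of \(E\), of dimension \(u\) with \(1\le u\le k\). Choose a basis \(f_1,\dots,f_u\) with distinct degrees, and put
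\[
\Delta(z)=\det\bigl(f_j(\omega^{i-1}z)\bigr)_{i,j=1}^u .
\]
The leading coefficient of \(\Delta\) is a nonzero multiple of the Vandermonde determinant of the distinct elements \(\omega^{\deg f_j}\). Hence \(\Delta\ne0\), and \(\deg\Delta\le uTs\).

Let \(u_a=\dim(W'\cap\ker\mathrm{ev}_a)\). A change of basis only scales \(\Delta\). In a suitable basis, \(u_a\) columns vanish at each of the first \(s-u+1>s/2\) points of \(\mathrm{ev}_a\). Counting roots with multiplicity gives \(\sum_a u_a\le2Tu\).

Theorem 3 now applies with \(\theta=1/(k-2T)\), and gives \(\prod_a|\mathrm{ev}_a(E)|\ge|E|^{k-2T}\). Therefore
\[
\sum_a\Bigl(1-\frac{|\mathrm{ev}_a(E)|}{|E|}\Bigr)\le\sum_a\ln\frac{|E|}{|\mathrm{ev}_a(E)|}\le2T\ln k .\qquad\square
\]

**Theorem 5** *If MkU has an FPT algorithm with a constant factor \(\Gamma\ge1\), then statement (a) of Theorem 2 holds.*

**Proof.** Fix \(\gamma\in(0,1)\). Put \(\sigma=1/(24\Gamma)\), and choose a constant \(\lambda\) with \((1-\gamma)^\lambda\le\sigma\). Consider a satisfiable binary CSP with \(K\) variables, \(\nu\ge1\) constraints, and domains of size at most \(M\).

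Let \(k\) be a multiple of \(\nu^\lambda\) that is sufficiently large in terms of \(K\) and \(\Gamma\). Create *tests* \(1,\dots,k\). Each test checks a \(\lambda\)-tuple of constraints, and all tuples are used equally often. An assignment that passes more than \(\sigma k\) tests satisfies more than a \(1-\gamma\) fraction of the constraints. It suffices to find such an assignment. Set
\[
d=\lfloor k^{1/4}\rfloor,\qquad T=dK,\qquad \mu=\frac d{4\Gamma}=6\sigma d,\qquad g=\binom kd .
\]
For large \(k\) we have \(d\ge2\), \(T<k/2\) and \(\mu\ge2K+1\).

*Encoding the assignments.* Consider the monomials in \(z_2,\dots,z_d\) whose exponents are all less than \(Ts\). Let \(R\) be the span of those having at least one exponent less than \(Ks\). Then
\[
\dim R=(Ts)^{d-1}\bigl(1-(1-1/d)^{d-1}\bigr)\ge(Ts)^{d-1}/2 .
\]
This space has the following property.

(∗) *Let \(X\subseteq\mathbb F\) have \(Ks\) elements. If \(p\in R\) vanishes identically whenever any one variable is set to any element of \(X\), then \(p=0\).*

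Indeed, \(p\) is divisible by \(\prod_{i\ge2}\prod_{\xi\in X}(z_i-\xi)\). If \(p\) were nonzero, every exponent of its lexicographically leading monomial would be at least \(Ks\).

Let \(r\ge1\) be the least integer for which \(B=R^{rs}\) has at least \(M\) elements. Fix a surjection from \(B\) onto each domain. Let \(\mathcal P\) be the space of polynomials in \(z_1\) of degree less than \(Ks\), with coefficients in \(R^r\). Split the coefficients of \(x\in\mathcal P\) into \(K\) consecutive blocks of length \(s\). Each block is an element of \(B\), so \(x\) encodes an assignment.

Write \(\mathrm{ev}_a^i\) for \(\mathrm{ev}_a\) applied to the variable \(z_i\). For \(i\ge2\) put \(c_a^i=\mathrm{ev}_a^i\). Let \(c_a^1x\) consist of \(\mathrm{ev}_a^1x\) and the at most \(2\lambda\) blocks read by test \(a\). Each \(c_a^i\) is a linear operation on the variable \(z_i\) alone, so operations with different superscripts commute.

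For \(J\subseteq[k]\) with \(1\le|J|\le d\), define the *view* of \(x\) on \(J\) by
\[
\pi_J(x)=\Bigl(\bigl(\textstyle\prod_{a\in J}c_a^{\iota(a)}\bigr)x\Bigr)_{\iota},
\]
where \(\iota\) ranges over the injections from \(J\) to \([d]\). If \(J'\subseteq J\), then \(\pi_{J'}(x)\) determines \(\pi_J(x)\). Also, \(\pi_{\{a\}}(x)\) determines whether \(x\) passes test \(a\).

*The MkU instance.* A *member* is a pair \((a,\pi_{\{a\}}(x))\), where \(x\) passes test \(a\). We call \(a\) its *color*. A member has a well-defined view on every \(J\) that contains its color. Its subset is
\[
\{(J,\pi_J(x)):\ a\in J,\ |J|=d\}.
\]

The image of \(c_a^1\) has dimension at most \((2\lambda+1)\dim B\). For \(i\ge2\), the image of \(c_a^i\) has dimension at most
\[
Ks\cdot s\cdot(Ts)^{d-2}r=\frac{rs(Ts)^{d-1}}d\le\frac{2\dim B}d .
\]
Hence there are at most \(k|B|^{2\lambda+3}\le f(K)M^{2\lambda+3}\) members, for a computable \(f\). We list them in FPT time by enumerating the images of the linear maps \(\pi_{\{a\}}\).

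A satisfying assignment gives one member of each color, and the union of their subsets has size \(g\). The assumed algorithm therefore finds a family \(\mathcal F\) of \(k\) members whose union has size at most \(\Gamma g\).

Take any \(K\) members of \(\mathcal F\) with distinct colors. By interpolation in \(z_1\), exactly one \(x\in\mathcal P\) has the values \(\mathrm{ev}_a^1x\) that they prescribe. Call it a *candidate*. There are at most \(k^K\) candidates, and we output one that passes the most tests.

Suppose, for a contradiction, that no candidate passes more than \(\sigma k\) tests. We show that the union of \(\mathcal F\) is then larger than \(\Gamma g\).

*Consistent members.* Two members are *consistent* if they have different colors \(a,b\) and the same view on \(\{a,b\}\).

**Claim 1.** *Given at least \(2K+1\) pairwise consistent members of \(\mathcal F\), some candidate passes the tests of all their colors.*

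Let \(x_a\) represent the given member of color \(a\). Choose a set \(Q\) of \(K\) of the colors, and let \(x\) be the corresponding candidate. Fix any given color \(b\), possibly in \(Q\). Choose a set \(H\) of \(K\) given colors outside \(Q\cup\{b\}\).

Let \(h\in H\) and \(i\ge2\). For every \(a\in Q\), consistency gives
\[
\mathrm{ev}_a^1c_h^i(x-x_h)=\mathrm{ev}_a^1c_h^i(x_a-x_h)=0 .
\]
By interpolation, \(c_h^ix=c_h^ix_h\). Using consistency again,
\[
c_h^ic_b^1(x-x_b)=c_b^1c_h^i(x_h-x_b)=0 .
\]
This holds for all \(h\in H\) and \(i\ge2\). The entries of \(c_b^1(x-x_b)\) belong to \(R\), so they are zero by (∗). Thus test \(b\) reads the same blocks from \(x\) and from \(x_b\). This proves Claim 1.

*Overlaps of inconsistent members.* An *incidence of level \(j\)* is a pair \((A,J)\), where \(A\in\mathcal F\) and \(J\) is a set of \(j\) colors containing the color of \(A\). It is *bad* if some other member of \(\mathcal F\), with color in \(J\), has the same view on \(J\) as \(A\) but is not consistent with \(A\). We call such a member a *witness*. The remaining incidences are *good*.

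Members that are good on \(J\) and share a view on \(J\) are pairwise consistent. In particular, there are at most \(d\) of them for each view.

**Claim 2.** *At most half of the incidences of level \(d\) are bad.*

Let \(\beta_j\) be the fraction of bad incidences of level \(j\). Distinct members of color \(a\) have distinct views on \(\{a\}\), so \(\beta_1=0\).

For \(2\le j\le d\), choose a uniform incidence \((A,J')\) of level \(j-1\) and a uniform color \(a\notin J'\). Put \(J=J'\cup\{a\}\). We say that a *collision* occurs if \((A,J')\) is good, and some member with color in \(J'\) differs from \(A\) on \(J'\) but agrees with it on \(J\).

To bound the probability of a collision, fix \(J'\). Let \(t\) be the number of members of \(\mathcal F\) with color in \(J'\), and let \(E\) be the set of their views on \(J'\). Each injection from \(J'\) to \([d]\) leaves some variable unused. Choose one such variable for each injection, and expand the corresponding part of the view in the monomials of the other unused variables. This writes every view in \(E\) as a list of univariate polynomials of degree less than \(Ts\). The view on \(J'\cup\{a\}\) determines the image of this list under \(\mathrm{ev}_a\).

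At most \(2(|E|-|\mathrm{ev}_a(E)|)\) elements of \(E\) share their image with another element. Each of them is the view of at most \(d\) good members. By Lemma 4 and \(|E|\le t\), at most \(4dTt\ln k\) pairs \((A,a)\) give a collision. There are at least \(tk/2\) pairs in all. Hence a collision has probability at most
\[
\rho=\frac{8dT\ln k}k .
\]

The incidence \((A,J)\) is uniform of level \(j\). Given it, \(a\) is uniform among the \(j-1\) colors of \(J\) other than that of \(A\). Suppose that \((A,J)\) is bad, and fix a witness. With probability at least \((j-2)/(j-1)\), the color of the witness lies in \(J'\). In that case, either \((A,J')\) is bad or a collision occurs.

When \(j=2\), the witness must have the same color as \(A\), since otherwise the two members would be consistent. So its color always lies in \(J'\). We obtain
\[
\beta_2\le\rho,\qquad \frac{\beta_j}{j-1}\le\frac{\beta_{j-1}}{j-2}+\frac\rho{j-2}\quad(3\le j\le d).
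\]
Summing gives \(\beta_d\le\rho d(2+\ln d)=O(Kk^{-1/4}\ln^2k)\). This is at most \(1/2\) for large \(k\), which proves Claim 2.

*Counting the union.* Call a set \(J\) of \(d\) colors *exceptional* if some candidate passes at least \(\mu\) tests in \(J\). Put \(u=\lceil\mu\rceil\). For a fixed candidate and a uniform \(J\), this has probability at most
\[
\binom du\sigma^u\le(e\sigma d/u)^u\le2^{-\mu}.
\]
For large \(k\) we have \(k^K2^{-\mu}\le1/(4k)\). Each set lies in at most \(k\) incidences, so the exceptional sets account for at most \(g/4\) incidences.

There are \(k\binom{k-1}{d-1}=dg\) incidences of level \(d\). By Claim 2, at least \(dg/4\) of them are good and have a non-exceptional set. Each of these gives a point of the union. By Claim 1, each point arises from fewer than \(\mu\) of them. The union therefore has more than \(dg/(4\mu)=\Gamma g\) points, a contradiction. \(\square\)

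## 3 Inapproximability Result

We now turn small unions into large intersections. Lin's reduction [13] rests on the same principle. Since we already have a gap, independent random choices are enough.

**Lemma 6** *Let \(\epsilon\in(0,1]\) be a constant or a computable function of \(k\). If MSI has an FPT algorithm with factor \(N^{1-\epsilon}\), then MkU has an FPT algorithm with factor \(2/\epsilon\).*

**Proof.** Let \(A_1,\dots,A_m\subseteq V\) be an MkU instance with optimum \(g\). The cases \(k=1\) and \(g=0\) are trivial. We may assume that \(g\) is known, by trying every value and keeping the best result.

Take \(n=\max(m,n_0)\) elements, where \(n_0\) is sufficiently large in terms of \(k\) and \(\epsilon\). Mark each pair \((y,v)\), where \(y\) is an element and \(v\in V\), independently with probability \(p=n^{-\epsilon/(2g)}\). These choices can be simulated with negligible error. Define
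\[
S_i=\{y:\ (y,v)\text{ is marked for every }v\in A_i\}.
\]
Add a private element to each \(S_i\) to make the subsets distinct. This changes no intersection of \(k\) subsets, and \(N\le3n\).

If \(k\) of the sets \(A_i\) have a union of size \(u\), then the size of the corresponding intersection is binomial with mean \(np^u\). For an optimal choice the mean is \(n^{1-\epsilon/2}\), and with high probability the intersection has at least half this size.

If \(u\ge2g/\epsilon\), the mean is at most 1. Put \(b=\lceil2k\log_2n\rceil\). The intersection then has at least \(b\) elements with probability at most \(1/b!\le n^{-2k}\). There are at most \(n^k\) choices, so with high probability this happens for none of them.

The MSI algorithm finds an intersection of size at least
\[
\frac{n^{1-\epsilon/2}}{2(3n)^{1-\epsilon}}\ge\frac{n^{\epsilon/2}}6>b .
\]
The corresponding union therefore has size less than \(2g/\epsilon\). \(\square\)

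Theorem 5 and Lemma 6 give the following result.

**Theorem 7** *Assume PIH, or just its search version, for randomized algorithms. Then MSI has no FPT algorithm with factor \(N^{1-\epsilon}\), for any \(\epsilon>0\).*

The same holds with \(N\) replaced by the size \(mn\) of the incidence matrix. For constant \(\epsilon\) we may take \(n\ge m^{2/\epsilon}\) in Lemma 6, and then \((mN)^{1-\epsilon}\le N^{1-\epsilon/2}\).

Under a stronger assumption, known results let \(\epsilon\) decrease with \(k\). The Strongish Planted Clique Hypothesis (SPCH) states that, for some \(\beta\in(0,1/2)\), no randomized \(v^{o(\log v)}\) time algorithm distinguishes \(G(v,1/2)\) from the same graph with a planted clique of size \(\lceil v^\beta\rceil\).

We use the following consequence, due to Manurangsi, Rubinstein and Schramm [16, Lemmas 4 and 5]; see also [12, Section 1.1]. Under SPCH, for every \(\eta>0\), no FPT algorithm with parameter \(q\) distinguishes these two cases:

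* the input graph contains a \(q\)-clique;
* every subgraph on at most \(q\) vertices has at most \(q^\eta\) edges per vertex.

**Theorem 8** *Assume SPCH, and let \(0<\delta<1\). Then MSI has no FPT algorithm with factor \(N^{1-1/k^{1-\delta}}\).*

**Proof.** Fix an integer \(t>2/\delta\), and take \(\eta=1/t^2\). Bounded \(q\) can be handled by exhaustive search, so assume that \(q\) is large. As in [12], we create one subset for each \(t\)-clique of the graph. Here the subset is its vertex set. Put \(g=\lfloor q^{1/t}\rfloor\) and \(k=\binom gt=\Theta(q)\).

In the first case, some \(k\) subsets have a union of size \(g\). In the second case, any \(k\) subsets have a union of size \(u\le tk\le q\). The subgraph induced by this union is \(2q^\eta\)-degenerate, so it has at most \(u2^tq^{1/t}\) cliques of size \(t\). Hence \(u/g=\Omega(k^{1-2/t})\), which exceeds \(2k^{1-\delta}\) for large \(q\). The algorithm given by Lemma 6 would distinguish the two cases. \(\square\)

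## 4 Approximation Results

We now show that the assumption of Theorem 7 is necessary. Statement (a) easily gives a large intersection of slightly fewer than \(k\) subsets. The work lies in reaching exactly \(k\).

Fix \(\epsilon\in(0,1]\), and put \(\Phi=N^{\epsilon/k}\). We may assume that \(N\) exceeds any given computable function of \(k\), since otherwise exhaustive search takes FPT time. For \(\mathcal C'\subseteq\mathcal C\) and \(U\subseteq\mathcal E\), let \(\mathrm{OPT}_j(\mathcal C',U)\) be the largest number of elements of \(U\) common to \(j\) subsets in \(\mathcal C'\).

**Lemma 9** *Assume statement (a) of Theorem 2. There is an FPT algorithm \(\mathcal B(\mathcal C',U,j)\), for \(1\le j\le\min(2k,|\mathcal C'|)\), that returns between \(0.99j\) and \(j\) subsets of \(\mathcal C'\) with at least \(\mathrm{OPT}_j(\mathcal C',U)/\Phi\) common elements in \(U\).*

**Proof.** By trying every value, we may assume that \(h=\mathrm{OPT}_j(\mathcal C',U)\) is known. If \(h=0\), any answer will do. Put \(\eta=\epsilon/(2k)\) and \(\ell=\lceil2(2k+1)/\eta\rceil\).

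Split \(\mathcal C'\) at random into \(j\) classes, as in color-coding [1]. Form \(\ell\) independent lists, each containing every element of \(U\) independently with probability \(1/h\). Create a CSP with one variable for each class and one for each list, having that class or list as its domain. For every class and every list, require that the chosen element belong to the chosen subset.

With probability at least \(j^{-j}\), the subsets of a fixed optimal solution fall in different classes. Independently, with probability at least \(2^{-\ell}\), every list meets their intersection. When both events occur, the CSP is satisfiable.

For a family of \(j\) subsets, call an element of \(U\) *popular* if it belongs to at least \(0.99j\) of them. Call the family *poor* if it has fewer than \(hN^{-\eta}\) popular elements. The probability that some poor family has popular elements in at least half of the lists is at most
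\[
m^j2^\ell N^{-\eta\ell/2}\le2^\ell/N\le2^{-\ell-1}.
\]
So, with probability at least \(j^{-j}2^{-\ell-1}\), the CSP is satisfiable and there is no such family.

In that event, apply (a) with \(\gamma=1/200\). By Markov's inequality, at least half of the chosen elements are popular for the chosen family. The family is therefore not poor. One of its subfamilies with at least \(0.99j\) subsets then has at least \(2^{-j}hN^{-\eta}\ge h/\Phi\) common elements in \(U\). We repeat the experiment, stopping each call at its time bound, and return the best such subfamily. \(\square\)

**Theorem 10** *If statement (a) of Theorem 2 holds, then MSI has an FPT algorithm with factor \(N^{1/2+\epsilon}\).*

**Proof.** Let \(\mathcal O\) be an optimal solution, of value \(h\). We may assume that \(h\ge1\) and \(k\ge100\).

There are at most \(2k\cdot2^N\) possible inputs to \(\mathcal B\). After \(O(N)\) repetitions, a single random string makes \(\mathcal B\) correct on all of them, with probability at least \(0.9\). Fix such a string, and consider Algorithm 1.

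**Algorithm 1** Alg\((\mathcal C,k,\mathcal E)\)

1. Let \(G=\emptyset\).
2. Let \(j=k-|G|\) and \(\mathcal C'=\mathcal C\setminus G\). Let \(U\) consist of the elements that lie in all subsets of \(G\).
3. If \(j<100\), complete \(G\) optimally by exhaustive search, record this solution, and stop.
4. If \(|\mathcal C'|\ge\lceil1.02j\rceil\), run \(\mathcal B(\mathcal C',U,\lceil1.02j\rceil)\). Record the solution formed by \(G\) and any \(j\) of the returned subsets.
5. Let \(U_1=U\). For \(i=1,\dots,n\), let
\[
Q_i=\mathcal B(\mathcal C',U_i,\lceil0.9j\rceil),\qquad D_i=U_i\cap\textstyle\bigcap Q_i,\qquad U_{i+1}=U_i\setminus D_i .
\]
6. Choose \(i\in[n]\) with probability proportional to \(1/i^2\). Add to \(G\) a uniformly random subfamily of \(Q_i\) of size \(\lceil j/2\rceil\). Go to line 2.

Consider an iteration in which \(G\subseteq\mathcal O\). If \(j<100\), line 3 finds an optimal solution. Otherwise, choose \(P\subseteq\mathcal O\setminus G\) of size \(\lceil0.9j\rceil\) so that \(I=U\cap\bigcap P\) is as large as possible. Write \(h'=|I|\ge h\) and \(n'=|U|\).

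As long as \(U_i\) contains at least half of \(I\), we have \(|D_i|\ge h'/(2\Phi)\). The sets \(D_i\) are disjoint. Hence the first \(i_0\) of them cover at least half of \(I\), for some \(i_0\le\min(n,2\Phi n'/h')\). For some \(i\le i_0\) we then have
\[
|D_i\cap I|\ge\frac{h'^2}{4\Phi n'}\ge\frac{h^2}{4\Phi n}.
\]
These elements belong to every subset in \(Q_i\cup P\). There are two cases.

* If \(|Q_i\cup P|\ge1.02j\), then line 4 has recorded a solution of value at least \(h^2/(4\Phi^2n)\).
* Otherwise \(|Q_i\cap P|\ge(0.89+0.9-1.02)j\ge\lceil j/2\rceil\). So some choice in line 6 preserves \(G\subseteq\mathcal O\), and that choice has probability at least
\[
\frac{2^{-k}}{2i_0^2}\ge\frac{2^{-k}}{8\Phi^2}\Bigl(\frac{h'}{n'}\Bigr)^2 .
\]

Follow these choices until the first case occurs or \(j<100\). Suppose that \(u\le k\) choices are needed. Let \(n_t\) be the size of \(U\) in iteration \(t\le u+1\), and put \(n_t=1\) for \(t>u+1\). Let \(h_t\) be the value of \(h'\) in iteration \(t\le u\).

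We claim that \(h_t\ge n_{t+4}\). This is clear if \(t+4>u+1\). Otherwise, the four iterations starting from \(t\) add at least \(15j/16\ge\lceil0.9j\rceil\) subsets of \(\mathcal O\setminus G\), and the claim follows from the maximality of \(I\). Consequently the product telescopes:
\[
\prod_{t=1}^u\frac{h_t}{n_t}\ge\prod_{t=1}^u\frac{n_{t+4}}{n_t}\ge n^{-4}.
\]
The whole sequence of choices thus has probability at least
\[
2^{-k(k+3)}\Phi^{-2k}n^{-8}\ge2^{-k(k+3)}N^{-10}.
\]

An FPT number of runs therefore finds, with probability at least \(0.9\), a solution of value at least \(h^2/(4\Phi^2n)\). We can also find a solution of value at least 1, by looking for an element that belongs to \(k\) subsets. The better value is at least the geometric mean of these two bounds, which is
\[
\frac h{2\Phi\sqrt n}\ge\frac h{N^{1/2+\epsilon}} .\qquad\square
\]

Theorem 5, Lemma 6 and Theorem 10 complete the proof of Theorem 2.

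Finally, a standard sampling argument shows that Theorem 8 cannot be extended to \(\delta=0\).

**Theorem 11** *For every constant \(c\ge1\), a randomized polynomial time algorithm solves MSI exactly when \(k<2c\), and has factor \(n^{1-c/k}\) when \(k\ge2c\).*

**Proof.** For \(k<2c\) use exhaustive search. Otherwise put \(\epsilon=c/k\le1/2\) and \(\alpha=n^{1-\epsilon}\). Let \(h\) be the optimum. If \(h\le\alpha\), any nonempty intersection is good enough, and one is easily found if it exists. So assume that \(h>\alpha\), which implies \(n\ge2\).

Put \(\ell=\lceil\ln(2m^k)/\ln\alpha\rceil\). Sample \(\ell\) elements independently and uniformly. If at least \(k\) subsets contain the sample, record any \(k\) of them.

The sample lies in a fixed optimal intersection with probability
\[
(h/n)^\ell\ge n^{-\epsilon\ell}\ge n^{-\epsilon}(2m^k)^{-2\epsilon}\ge\frac1{2nm^{2c}} .
\]
Given this event, the probability that the sample lies in the intersection of some solution of value less than \(h/\alpha\) is at most \(m^k\alpha^{-\ell}\le1/2\). Hence \(O(nm^{2c})\) trials suffice. \(\square\)

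## References

[1] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM* 42, 1995.

[2] C. Ambühl, M. Mastrolilli and O. Svensson. Inapproximability results for maximum edge biclique, minimum linear arrangement, and sparsest cut. *SIAM J. Comput.* 40, 2011.

[3] E. Ben-Sasson and M. Sudan. Robust locally testable codes and products of codes. *Random Structures & Algorithms* 28, 2006.

[4] J. Brakensiek, Y. Chen, M. Dhar and Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. arXiv preprint, 2025.

[5] B. Bukh, Karthik C. S. and B. Narayanan. Applications of random algebraic constructions to hardness of approximation. arXiv:2111.05518.

[6] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, Dominating Set, and more. arXiv:1708.04218.

[7] Y. Chen, B. Laekhanukit and Y. Zheng. Subspace recovery and polynomial inapproximability of parameterized k-Clique. arXiv:2612.22155.

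[8] M. Christ, J. Demmel, N. Knight, T. Scanlon and K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068.

[9] R. Clifford and A. Popa. Maximum subset intersection. *Inform. Process. Lett.* 111, 2011.

[10] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica* 36, 2016.

[11] Karthik C. S., E. Lee and P. Manurangsi. On equivalence of parameterized inapproximability of k-Median, k-Max-Coverage, and 2-CSP. *IPEC*, 2024.

[12] B. Laekhanukit, P. Manurangsi and O. Trabelsi. A note on approximability of Densest At-Least-k-Subgraph. arXiv:2605.25464.

[13] B. Lin. The parameterized complexity of the k-Biclique problem. *J. ACM* 65, 2018.

[14] D. Lokshtanov, M. S. Ramanujan, S. Saurabh and M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. *SODA*, 2020.

[15] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

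[16] P. Manurangsi, A. Rubinstein and T. Schramm. The Strongish Planted Clique Hypothesis and its consequences. arXiv:2011.05555.

[17] E. C. Xavier. A note on a maximum k-subset intersection problem. *Inform. Process. Lett.* 112, 2012.
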